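# A Sharp Eigenvalue Threshold for Synchronization of Identical Dead-Zone Oscillators in Shunt-Free RLC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhople, Johnson, Dörfler, and Hamadeh showed that identical nonlinear circuits in a uniform or homogeneous passive network synchronize when a small-gain index $\mu$, computed from the eigenvalues of the Kron-reduced admittance matrix, is below one. We determine how much of this test survives when the lines are arbitrary. Consider $N$ identical circuits with a terminal capacitor, slope bound $\sigma$, and loss conductance at least $\sigma\cos\beta$, where $0<\beta\le\pi/2$. In every shunt-free $RLC$ network, they synchronize globally if
$$\mu<\mu_N:=\frac{\sin\vartheta}{\sin(\beta+\vartheta)},\qquad \vartheta:=\frac{\pi-\beta}{2(N-1)}.$$
This threshold is sharp for every $N\ge2$ and every dead-zone oscillator with loss $\sigma\cos\beta$: there are networks with a single resistor and index arbitrarily close to $\mu_N$ in which almost every trajectory fails to synchronize. For lossless tanks, $\mu_N=\tan\frac{\pi}{4(N-1)}$. The construction also shows that the original constant, one, is optimal for homogeneous networks. The extremal networks use many resonators. With a specially chosen oscillator, inductors and one resistor suffice to approach $\pi/2$ times the lossless threshold.

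## I. Introduction

Eigenvalue tests are a standard tool for studying synchronization in arrays of oscillators and in inverter-based power systems, since they replace a coupled system by one scalar problem for each network mode. Dhople, Johnson, Dörfler, and Hamadeh [1], extending [2], obtained such a test for identical circuits that consist of a passive impedance in parallel with a slope-bounded nonlinear current source. Their condition has the form $\mu<1$, where the *modal index* $\mu$ is the slope bound times the largest peak impedance of a differential mode. It applies to uniform and homogeneous networks, whose Kron-reduced admittance matrices are normal. Heterogeneous networks were left for future work. This paper finds the largest constant that can replace one when the lines are arbitrary.

Later work has treated heterogeneous lines in other ways. The conditions in [3] and [4] assume a uniform resistance-to-inductance ratio. In [5], that assumption is removed for $RL$ lines by placing a filter at each oscillator output. For *linear* lossless oscillators coupled by resistors and inductors, Tuna [6] showed that an eigenvalue test is exact without any normality assumption. On the other hand, eigenvalue loci are known to be unreliable measures of robustness in general multivariable loops [7], including models of inverter-based grids [8]. These results do not settle the present question. Here the network is passive and reciprocal, and every node carries the same memoryless nonlinearity. The converse small-gain theorems of robust control [9] do not apply either, because they choose a time-varying perturbation with memory.

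Our main contribution is a lower bound. Fix any dead-zone oscillator, which is the power-systems example in [1], [2], and any $N\ge2$. We construct shunt-free networks whose index approaches $\mu_N$ and in which almost no trajectory synchronizes (Theorem 2). A matching sufficient condition holds in all shunt-free $RLC$ networks, for all circuits of the type above that have a terminal capacitor (Corollary 1). Since $\mu_N<1$ for $N\ge3$, the test $\mu<1$ fails to extend to general lines already for three circuits. At fixed loss ratio, the safety factor needed to repair it grows linearly in $N$.

The sufficient condition rests on a bound for the smallest singular value of an accretive matrix in terms of its eigenvalues. In the lossless case, the resulting constant is due to Davies and Simon [10, Theorem 6.3]. Our version includes losses and is proved with matrix phases [11]. Similar angle equations arise in weighted sensitivity minimization [12]. A sharp matrix inequality, however, only shows that a small-gain *proof* breaks down. To make the circuits lose synchrony, we let the network present a matrix and its adjoint at alternate odd harmonics, as commensurate transmission lines do [13]. The oscillators' own limit cycle then couples these harmonics, and singular values replace eigenvalues in the stability problem.

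Sections II–IV fix the notation, the model, and the problem. Section V gives the sufficient condition, and Section VI constructs the extremal networks. Section VII treats inductive networks with one resistor, and Section VIII concludes. Two technical lemmas are proved in the Appendix.

## II. Notation and Preliminaries

We write $\mathrm j=\sqrt{-1}$. The transpose and conjugate transpose are $(\cdot)^{\mathrm T}$ and $(\cdot)^*$, and $\|\cdot\|$ is the Euclidean norm or its induced norm. For a square matrix, $\operatorname{Re}H:=(H+H^*)/2$.

Throughout, $N\ge2$ and $n:=N-1$. Let $\mathbf 1\in\mathbb R^N$ be the vector of ones, and let $\Pi:=I-\mathbf 1\mathbf 1^{\mathrm T}/N$. The columns of $U\in\mathbb R^{N\times n}$ form an orthonormal basis of $\mathbf 1^\perp$, so $UU^{\mathrm T}=\Pi$ and
$$\|U^{\mathrm T}v\|^2=\frac1{2N}\sum_{p,q}(v_p-v_q)^2. \tag{1}$$

We use two classical results.

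*Foster's theorem* [14]. The reactance functions are the nonzero finite sums of terms $s$ and $s/(s^2+\nu^2)$, $\nu\ge0$, with positive coefficients. They are the admittances of $LC$ one-ports, and the class is closed under taking reciprocals.

*Liénard's theorem* (see [2], [15] for the piecewise linear case). Let $\Phi$ be odd, Lipschitz, and piecewise $C^1$. Suppose it is negative on $(0,v_1)$ and is positive, increasing, and unbounded on $(v_1,\infty)$. Then $\dot v=y-\Phi(v)$, $\dot y=-v$ has exactly one periodic orbit. This orbit is asymptotically stable and attracts every nonzero solution.

## III. System of Coupled Nonlinear Circuits

### A. Nonlinear Circuit Model

Each circuit is a passive $RLC$ admittance $y_{\rm osc}=1/z_{\rm osc}$ in parallel with a source that injects the current $-g(v)$. The function $g$ has Lipschitz constant $\sigma$. We assume that a capacitor is connected across the terminals, as it is in the examples of [1]. Let $\gamma$ satisfy
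$$\operatorname{Re}y_{\rm osc}(\mathrm j\omega)\ge\gamma,\qquad 0\le\gamma<\sigma,$$
and put $\beta:=\arccos(\gamma/\sigma)$. By passivity, $\gamma=0$ is always admissible.

Our examples use a parallel tank, $y_{\rm osc}=\gamma+Cs+1/(Ls)$. An isolated circuit then obeys
$$C\dot v=-\gamma v-\iota-g(v),\qquad L\dot\iota=v. \tag{2}$$
We call it a *regular oscillator* if the following properties hold.

- **(O1)** The function $g$ is $C^1$ outside a finite set that excludes $0$, with $g(0)=0$ and $\gamma+g'(0)<0$. For some $\gamma_\infty>0$, the function $\gamma v+g(v)-\gamma_\infty v$ is bounded.
- **(O2)** System (2) has an asymptotically stable periodic orbit $\mathcal O$ that attracts every nonzero solution.

Let $T$ be the period of $\mathcal O$, let $w(t)$ be the voltage along it, and set
$$k(t):=-g'(w(t)).$$
Wherever $\dot w=0$, equation (2) gives $\ddot w=-w/(LC)\neq0$. Hence $w$ is piecewise strictly monotone, and $k$ is defined at all but finitely many times in each period.

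A *dead-zone oscillator* [2] is the circuit (2) with arbitrary $L,C,\varphi>0$, with $0\le\gamma<\sigma$, and with
$$g(v)=\begin{cases}-\sigma v,&|v|\le\varphi,\\ \sigma v-2\sigma\varphi\operatorname{sign}v,&|v|>\varphi.\end{cases}$$

**Lemma 1.** *Every dead-zone oscillator is regular. Its function $k$ takes the values $\pm\sigma$, has period $T/2$, and satisfies $k(t+T/4)=-k(t)$ on a set of positive measure.*

*Proof.* Property (O1) is immediate, and (O2) is Liénard's theorem after rescaling. Uniqueness of $\mathcal O$ and oddness of $g$ give $w(t+T/2)=-w(t)$, so $k$ has period $T/2$.

The orbit crosses each of the transversal half-axes $\{v=0,\ \pm\iota>0\}$ once. Between consecutive zeros of $w$, every critical point is a strict maximum of $|w|$, so there is exactly one. This maximum exceeds $\varphi$, because the system is linear with negative damping on $|v|\le\varphi$. Thus $k$ has exactly one upward jump per period $T/2$. It therefore cannot have period $T/4$, which proves the last claim. ∎

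### B. Electrical Network Model

The circuits are attached to $N$ nodes of a connected passive $RLC$ network, which may have interior nodes. Let $Y(s)$ be its Kron-reduced admittance matrix. We retain property (P1) of [1]:
$$\Pi Y=Y\Pi. \tag{P1}$$
It holds in every network without shunt elements, since then $Y=Y^{\mathrm T}$ and $Y\mathbf 1=0$. We drop property (P2) of [1], which requires $Y$ to be normal.

The state of the interconnection consists of independent capacitor voltages and inductor currents. In coordinates where the stored energy is $\|z\|^2/2$, it has the standard passive form [16]
$$\dot z=\mathcal Az-\mathcal Bg(v),\qquad v=\mathcal B^{\mathrm T}z,\qquad \mathcal A+\mathcal A^{\mathrm T}\preceq0, \tag{3}$$
where $v$ collects the terminal voltages and $g$ acts componentwise.

## IV. Problem Statement and Differential System

### A. The Modal Index

Put $x:=U^{\mathrm T}v$ and $u:=-U^{\mathrm T}g(v)$. By (1),
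$$\|u(t)\|\le\sigma\|x(t)\|. \tag{4}$$
The circuits *synchronize globally* if $x(t)\to0$ from every initial state. By (P1), the forced response of $x$ depends only on $u$, through the transfer matrix
$$F(s):=A(s)^{-1},\qquad A(s):=y_{\rm osc}(s)I+U^{\mathrm T}Y(s)U.$$
Frequencies $\omega$ always range over the reals, with the finitely many poles of $A$ omitted. Passivity gives $\operatorname{Re}A(\mathrm j\omega)\succeq\gamma I$.

Let $\zeta_1(\omega),\dots,\zeta_n(\omega)$ be the eigenvalues of $A(\mathrm j\omega)$. The *modal index* is
$$\mu:=\sigma\sup_\omega\max_i\frac1{|\zeta_i(\omega)|}.$$
Here $1/\zeta_i=z_{\rm osc}/(1+z_{\rm osc}\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $Y$ on $\mathbf 1^\perp$. Thus the conditions in [1, Theorem 2 and Corollaries 2–4] all read $\mu<1$. We seek the largest threshold for $\mu$ that guarantees synchronization without (P2).

### B. Failure of Synchronization

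We call a network *desynchronizing* if there is $c>0$ such that
$$\limsup_{t\to\infty}\|x(t)\|\ge c$$
for Lebesgue-almost every initial state. The next lemma reduces this property to a linear instability. In it, $\bar v$ and $\bar\iota$ are the averages of the terminal voltages and of the tank inductor currents.

**Lemma 2.** *Let identical regular oscillators be coupled through a shunt-free network. Suppose a surjective linear map sends the circuit state to $(\bar v,\bar\iota,z)$, and that along all solutions*
$$\dot z=\mathsf Az+\mathsf Bu,\qquad x=\mathsf Cz,$$
*where $(\mathsf A,\mathsf B,\mathsf C)$ is a minimal realization of $F$. If*
$$\dot z=(\mathsf A+k(t)\mathsf B\mathsf C)z \tag{5}$$
*has a Floquet multiplier of modulus greater than one, then the network is desynchronizing.*

The proof is in Appendix A.

## V. Synchronization in Networks with Arbitrary Lines

### A. An Angle-Sum Inequality

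For $\rho>\gamma$, put $\beta_\rho:=\arccos(\gamma/\rho)$ and $b:=\rho\sin\beta_\rho$. For $\operatorname{Re}\zeta\ge\gamma$, let $\theta_\rho(\zeta)\in[0,\pi]$ be the angle that the segment $[\gamma-\mathrm jb,\gamma+\mathrm jb]$ subtends at $\zeta$. On the segment itself, set $\theta_\rho=\pi$.

**Lemma 3.** *Let $A\in\mathbb C^{n\times n}$ have eigenvalues $\zeta_i$ and satisfy $\operatorname{Re}A\succeq\gamma I$. If $\sum_i\theta_\rho(\zeta_i)\le\pi-\beta_\rho$, then $A^*A\succeq\rho^2I$.*

*Proof.* Put $H:=A-\gamma I$, $P:=H^*H-b^2I$, and $Q:=b(H+H^*)$. Then
$$(H-\mathrm jbI)^*(H+\mathrm jbI)=P+\mathrm jQ,\qquad A^*A-\rho^2I=P+Q\cot\beta_\rho. \tag{6}$$

Suppose first that $Q\succ0$. Write the eigenvalues of $Q^{-1/2}PQ^{-1/2}$ as $\cot\phi_i$, with $\phi_i\in(0,\pi)$. Taking arguments of determinants in the first identity gives
$$\sum_i\phi_i\equiv\sum_i\theta_\rho(\zeta_i)\pmod{2\pi}.$$
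Both sides are continuous on the convex set $\{\operatorname{Re}H\succ0\}$, and both equal $n\pi/2$ at $H=bI$. They are therefore equal throughout this set. If their common value is at most some $\psi<\pi$, then every $\phi_i\le\psi$, and so $P-Q\cot\psi\succeq0$.

In general, the hypothesis keeps the $\zeta_i$ off the segment, so $\theta_\rho$ is continuous at each of them. Fix $\psi\in(\pi-\beta_\rho,\pi)$ and apply the preceding argument to $H+\epsilon I$ for small $\epsilon>0$. Let $\epsilon\to0$ and then $\psi\to\pi-\beta_\rho$. The second identity in (6) gives the claim. ∎

### B. Sufficient Condition for Global Synchronization

**Theorem 1.** *Consider the system of Section III. Suppose that for some $\rho>\sigma$ and all $\omega$,*
$$\sum_{i=1}^n\theta_\rho(\zeta_i(\omega))\le\pi-\beta_\rho. \tag{7}$$
*Then the circuits synchronize globally.*

*Proof.* Lemma 3 gives $\|F(\mathrm j\omega)\|\le1/\rho$, so $F$ has no imaginary poles. By (3), it has no poles in the right half-plane either.

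We next check the free response. If $\mathcal Ae=\mathrm j\omega e$, then $(\mathcal A+\mathcal A^{\mathrm T})e=0$ by (3). Hence each imaginary eigenvalue of $\mathcal A$ is semisimple, and its spectral projector $P_\omega$ is orthogonal. The residue $(\mathcal BU)^{\mathrm T}P_\omega\mathcal BU$ of $F$ vanishes, so $P_\omega\mathcal BU=0$. The free response $x_0$ of $x$ therefore decays exponentially.

The small-gain argument of [1] now applies. By (4), for every $t$,
$$\|x\|_{\mathcal L_2[0,t]}\le(\sigma/\rho)\|x\|_{\mathcal L_2[0,t]}+\|x_0\|_{\mathcal L_2}.$$
Thus $x,u\in\mathcal L_2$. The forced response is a convolution of two $\mathcal L_2$ functions, so it tends to zero. ∎

**Corollary 1.** *The system of Section III synchronizes globally if*
$$\mu<\mu_N:=\frac{\sin\vartheta}{\sin(\beta+\vartheta)},\qquad\vartheta:=\frac{\pi-\beta}{2n}. \tag{8}$$

*Proof.* Put $\vartheta_\rho:=(\pi-\beta_\rho)/(2n)$. By the inscribed angle theorem, the set $\{\theta_\rho\ge2\vartheta_\rho\}$ lies in the disc with center $\gamma+b\cot2\vartheta_\rho$ and radius $b/\sin2\vartheta_\rho$. The center is nonnegative, since $2\vartheta_\rho\le\pi-\beta_\rho$. Every point of the disc thus has modulus at most
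$$\gamma+b\cot\vartheta_\rho=\rho\,\frac{\sin(\beta_\rho+\vartheta_\rho)}{\sin\vartheta_\rho}. \tag{9}$$
As $\rho\downarrow\sigma$, this tends to $\sigma/\mu_N$, which is less than $\inf_{i,\omega}|\zeta_i(\omega)|$. So for $\rho$ close to $\sigma$, each term in (7) is below $2\vartheta_\rho$. ∎

We have $\mu_2=1$, and $\mu_N$ decreases strictly with $N$. For fixed $\beta$, it is asymptotic to $(\pi-\beta)/(2N\sin\beta)$. Some rounded values follow.

| $\gamma/\sigma$ | $N=2$ | $N=3$ | $N=4$ | $N=10$ |
|---|---|---|---|---|
| $0$ | 1 | 0.414 | 0.268 | 0.087 |
| $1/2$ | 1 | 0.500 | 0.347 | 0.126 |

## VI. Networks That Approach the Threshold

We first identify the extremal matrices, then realize them by circuits, and finally prove sharpness. For real symmetric $n\times n$ matrices $G$ and $B$, define
$$A_\pm:=\gamma I+G\pm\mathrm jB,\qquad K(\rho):=\begin{bmatrix}-A_+&\rho I\\ \rho I&-A_-\end{bmatrix}.$$
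Note that $A_-=A_+^*$. We call a matrix *unstable* if it has an eigenvalue with positive real part.

### A. Identifying the Extremal Matrices

**Lemma 4.** *For every $a>0$, there are a nonzero $f\in\mathbb R^n$ and a real symmetric $B$ such that, with $G=ff^{\mathrm T}$:*

*(i) all eigenvalues of $G\pm\mathrm jB$ equal $a$;*

*(ii) $K(\rho)$ is unstable whenever $\rho>\gamma$ and $\pi<\beta_\rho+2n\arctan(b/a)<2\pi$, where $b=\rho\sin\beta_\rho$.*

*Proof.* Let $B$ be diagonal, and set
$$B_{ii}=a\cot\frac{(2i-1)\pi}{2n},\qquad f_i^2=\frac{a^2+B_{ii}^2}{na}.$$
The monic polynomial $d(s):=\frac12[(s+a)^n+(s-a)^n]$ has the simple zeros $-\mathrm jB_{ii}$. At each of them, $d'(s)=na(s+a)^n/(a^2-s^2)$. Partial fractions and the rank-one determinant formula give
$$(s+a)^n=d(s)\Big(1+\sum_i\frac{f_i^2}{s+\mathrm jB_{ii}}\Big)=\det(sI+G+\mathrm jB).$$
Together with complex conjugation, this proves (i).

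For (ii), apply (6) with $H=G+\mathrm jB$. The matrix $Q=2bG$ has rank one, so $t\mapsto\det(P+tQ)$ is affine, with real coefficients. By (i), its value at $t=\mathrm j$ is $(a+\mathrm jb)^{2n}$. Its value at $t=\cot\beta_\rho$ is therefore
$$\det(A_+^*A_+-\rho^2I)=(a^2+b^2)^n\,\frac{\sin\big(\beta_\rho+2n\arctan(b/a)\big)}{\sin\beta_\rho}<0.$$
For real $\eta$,
$$\det(\eta I-K(\rho))=\det\big((A_++\eta I)^*(A_++\eta I)-\rho^2I\big).$$
This real function is negative at $0$ and positive for large $\eta$, so it has a positive zero. ∎

For three circuits,
$$G+\mathrm jB=a\begin{bmatrix}1+\mathrm j&1\\1&1-\mathrm j\end{bmatrix}.$$
Both eigenvalues equal $a$, while the smaller singular value is $(\sqrt2-1)a$.

Whenever we use Lemma 4, we choose the basis $U$ so that $Uf$ is parallel to $[1,-1,0,\dots,0]^{\mathrm T}$. Then $UGU^{\mathrm T}$ is the conductance matrix of a single resistor between nodes 1 and 2.

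### B. Synthesis of the Network

Fix a dead-zone oscillator and rescale time so that $T=2\pi$. This changes neither $\mu$ nor condition (7). For an integer $M\ge1$, let
$$\mathcal M:=\{\pm1,\pm3,\dots,\pm(2M-1)\},\qquad A_m:=\gamma I+G+\mathrm j^mB.$$
Thus $A_m$ alternates between $A_+$ and $A_-$. With $\hat k_l:=\frac1{2\pi}\int_0^{2\pi}k(t)e^{-\mathrm jlt}\,dt$, define the block matrix
$$K_M:=\big[\hat k_{m-m'}I-\delta_{mm'}A_m\big]_{m,m'\in\mathcal M}. \tag{10}$$

**Lemma 5.** *If $K(\sigma)$ is unstable, then $K_M$ is unstable for all sufficiently large $M$.*

The proof is in Appendix B. Each nonzero harmonic of $k$ has a coefficient of modulus at most $2\sigma/\pi$. The lemma shows that many harmonics acting together recover the full gain $\sigma$, whatever fraction of the cycle is spent in the dead zone.

**Lemma 6.** *Suppose $UGU^{\mathrm T}$ is the Laplacian of a graph with nonnegative weights, all eigenvalues of $G\pm\mathrm jB$ equal $a>0$, and $K(\sigma)$ is unstable. Let $0<a'<a$ and $\Lambda>0$. Then there is a shunt-free $RLC$ network, whose resistors are those described by $UGU^{\mathrm T}$, such that:*

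*(i) for all $i$ and $\omega$, either $\operatorname{Re}\zeta_i(\omega)\ge\gamma+a'$ or $|\zeta_i(\omega)|\ge\Lambda$;*

*(ii) the network is desynchronizing for the given dead-zone oscillator.*

*Proof.* Fix $M$ so that $K_M$ is unstable. The parameter $\epsilon>0$ below is then taken sufficiently small.

*Step 1: The branches.* Define
$$r(s):=\Big(\sum_{m\in\mathcal M}\frac1{s-\mathrm jm}\Big)^{-1},\qquad h(s):=r(s)\sum_{m\in\mathcal M}\frac{\mathrm j^m}{s-\mathrm jm}. \tag{11}$$
Then $r(\mathrm jm)=0$ and $h(\mathrm jm)=\mathrm j^m$ for $m\in\mathcal M$.

Put $\chi(s):=\prod_{m\in\mathcal M}(s-\mathrm jm)$, so that $r=\chi/\chi'$. The zeros of $\chi'$ are simple. Write them as $0,\pm\mathrm j\nu_1,\dots,\pm\mathrm j\nu_{M-1}$, and set $\nu_0:=0$. Pairing $m$ with $-m$ in (11) shows that $1/r$ is a reactance function, and that $h\chi'$ is a real even polynomial of degree at most $2M-2$. Consequently,
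$$r(s)=\frac s{2M}+\sum_{\ell=0}^{M-1}\frac{r_\ell s}{s^2+\nu_\ell^2},\qquad h(s)=\sum_{\ell=0}^{M-1}\frac{h_\ell s}{s^2+\nu_\ell^2},$$
with $r_\ell>0$ and $h_\ell\in\mathbb R$. Set
$$Y(s):=U\Big[G+\Big(\frac{r(s)}\epsilon-Cs-\frac1{Ls}\Big)I+h(s)B\Big]U^{\mathrm T}. \tag{12}$$

This matrix is symmetric and has zero row sums. Apart from its conductance, each branch admittance $-Y_{pq}$ is a linear combination of $s$ and the functions $s/(s^2+\nu_\ell^2)$. The coefficients are those of $r/(N\epsilon)$ up to $O(1)$, so they are positive for small $\epsilon$. Each branch is therefore realized by a capacitor, an inductor, and $M-1$ series resonators in parallel, together with its resistor if it has one. For this network,
$$A(s)=\gamma I+G+\epsilon^{-1}r(s)I+h(s)B. \tag{13}$$

*Step 2: The eigenvalues.* By continuity, there is $\delta>0$ such that all eigenvalues of $G+h(\mathrm j\omega)B$ have real part at least $a'$ when $\operatorname{dist}(\omega,\mathcal M)<\delta$. Since $r(\mathrm j\omega)$ is imaginary, $\operatorname{Re}\zeta_i\ge\gamma+a'$ at these frequencies, for every $\epsilon$.

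At all other frequencies, (11) bounds both $|1/r|$ and $|h/r|$ by $2M/\delta$. Factoring $r/\epsilon$ out of (13) gives $\|A(\mathrm j\omega)^{-1}\|=O(\epsilon)$ uniformly. This proves (i).

*Step 3: The state.* Write
$$A(s)=\gamma I+G+sE_\infty+\sum_{\ell=0}^{M-1}\frac s{s^2+\nu_\ell^2}E_\ell.$$
For small $\epsilon$, the matrices $E_\infty$ and $E_\ell$ are positive definite.

For $\ell\ge1$, let $\iota_\ell$ be $U^{\mathrm T}$ times the vector of net nodal currents drawn by the resonators of frequency $\nu_\ell$. Define $\psi_\ell$ in the same way from their capacitor charges. Define $\iota_0$ from the remaining inductors, including those of the tanks. Kirchhoff's laws give
$$E_\infty\dot x=u-(\gamma I+G)x-\sum_{\ell=0}^{M-1}\iota_\ell,\qquad \dot\iota_0=E_0x,$$
$$\dot\iota_\ell=E_\ell x-\nu_\ell^2\psi_\ell,\qquad\dot\psi_\ell=\iota_\ell\qquad(\ell\ge1).$$

This realization of $F$ has dimension $2Mn$. The matrix $A$ has $2M$ simple poles, counting infinity, each with a residue of rank $n$. Hence $A$ and its inverse have McMillan degree $2Mn$, and the realization is minimal. Call its state $z$. The map from the circuit state to $(\bar v,\bar\iota,z)$ is onto, because the inductors and each family of resonators span a connected graph.

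*Step 4: The instability.* By (11) and (13), another realization of $F$ is
$$\dot\xi_m=\mathrm jm\,\xi_m+\epsilon(u-A_mx),\qquad x=\sum_{m\in\mathcal M}\xi_m. \tag{14}$$
It also has dimension $2Mn$, so it is similar over $\mathbb C$ to the one in Step 3. Substituting $u=k(t)x$ and $\xi_m=e^{\mathrm jmt}X_m$ turns (5) into
$$\dot X_m=\epsilon\sum_{m'\in\mathcal M}e^{\mathrm j(m'-m)t}\big(k(t)I-A_m\big)X_{m'}.$$
The coefficient matrix is $2\pi$-periodic with mean $\epsilon K_M$. The monodromy matrix is thus $I+2\pi\epsilon(K_M+O(\epsilon))$. Since $K_M$ is unstable, it has an eigenvalue outside the unit circle for small $\epsilon$. Lemma 2 gives (ii). ∎

### C. Sharpness of the Synchronization Conditions

**Theorem 2.** *Fix any dead-zone oscillator, any $N\ge2$, and any $\bar\mu>\mu_N$. There is a desynchronizing shunt-free $RLC$ network on $N$ nodes, with exactly one resistor, for which $\mu<\bar\mu$.*

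*Given $\delta_0>0$, the network can also be chosen so that, for some $\rho>\sigma$, condition (7) holds with its right-hand side increased by $\delta_0$.*

Thus neither (7) nor (8) admits a larger constant, even one tailored to the particular dead-zone oscillator.

*Proof.* Put $a^*:=\sigma\sin\beta\cot\vartheta$. By (8) and (9),
$$\beta+2n\arctan\frac{\sigma\sin\beta}{a^*}=\pi,\qquad\frac\sigma{\gamma+a^*}=\mu_N.$$
Choose $a'<a<a^*$ close to $a^*$. Lemma 4 provides $G$ and $B$ with $K(\sigma)$ unstable, and $G$ corresponds to one resistor. Lemma 6, with $\Lambda\ge\gamma+a'$, gives a desynchronizing network with
$$\mu\le\frac{\sigma}{\gamma+a'}<\bar\mu.$$

For the second claim, $\operatorname{Re}\zeta\ge\gamma+a'$ implies $\theta_\rho(\zeta)\le2\arctan(b/a')$. The same bound holds for $|\zeta|\ge\Lambda$ when $\Lambda$ is large. The sum in (7) is then at most $2n\arctan(b/a')$. This bound and $\pi-\beta_\rho$ both tend to $\pi-\beta$ as $a'\to a^*$ and $\rho\to\sigma$. ∎

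The same construction shows that the condition of [1] is optimal within its own class of networks.

**Corollary 2.** *For every dead-zone oscillator, every $N\ge2$, and every $\bar\mu>1$, there is a desynchronizing homogeneous shunt-free $RLC$ network with $\mu<\bar\mu$.*

*Proof.* Take $G=aI$ and $B=0$, with $a'<a<\sigma-\gamma$ close to $\sigma-\gamma$. Then $K(\sigma)$ has the eigenvalue $\sigma-\gamma-a>0$, and $UGU^{\mathrm T}=a\Pi$ is a Laplacian. Lemma 6 gives a desynchronizing network with $\mu\le\sigma/(\gamma+a')<\bar\mu$. By (12), it is a complete graph with identical branches. ∎

## VII. Case Study: Inductive Networks with One Resistor

The networks above may need many resonators. If the oscillator can be chosen, the $1/N$ decay of the threshold already occurs with no capacitors in the network.

**Theorem 3.** *Let $N\ge2$ and $\bar\mu>\frac\pi2\tan\frac\pi{4n}$. There is a regular oscillator with smooth $g$ and $\gamma=0$, and a desynchronizing shunt-free network of inductors and one resistor, for which $\mu<\bar\mu$.*

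For $N=3$, the bound is less than $0.66$. Three inductors and one resistor thus suffice to defeat the test $\mu<1$.

*Proof.* Choose $a'<a<\frac2\pi\cot\frac\pi{4n}$ so close to the upper limit that $1/a'<\bar\mu$ and Lemma 4 makes $K(2/\pi)$ unstable.

*Step 1: The nonlinearity.* Let $\delta>0$. Choose a smooth, odd, compactly supported function $\kappa_0$, with $|\kappa_0|\le1$, that approximates $\operatorname{sign}(4v^3-3v)$ on $[-1,1]$ well enough that
$$\frac1{2\pi}\int_0^{2\pi}\kappa_0(\cos t)\cos3t\,dt>\frac2\pi-\delta.$$
Set
$$\kappa(v):=\kappa_0(v)+\delta\Big(\frac1{1+v^2}-\frac2{1+\sqrt2}\Big),\qquad g(v):=-\int_0^v\kappa.$$
Then (O1) holds and $\sigma\le1+\delta$. The numbers $k_l:=\frac1{2\pi}\int_0^{2\pi}\kappa(\cos t)\cos lt\,dt$ satisfy $|k_0|\le\delta$ and $|k_3-2/\pi|\le\delta$. Fix $\delta$ so small that $k_0I+K(k_3)$ is unstable and $(1+\delta)/a'<\bar\mu$.

*Step 2: The limit cycle.* Take $C=1/\epsilon$ and $L=\epsilon$, so that (2) becomes $\ddot v-\epsilon\kappa(v)\dot v+v=0$. In the coordinates $v=e^\varrho\cos\phi$, $\dot v=-e^\varrho\sin\phi$,
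$$\dot\varrho=\epsilon\kappa(v)\sin^2\phi,\qquad\dot\phi=1+\epsilon\kappa(v)\sin\phi\cos\phi.$$
The functions $\kappa$, $v\kappa'$, and $v^2\kappa''$ are bounded. The return map is therefore $\varrho\mapsto\varrho+\epsilon\Psi(\varrho)+O(\epsilon^2)$, with the error uniform in $C^1(\mathbb R)$, where
$$\Psi(\varrho)=\int_0^{2\pi}\kappa(e^\varrho\cos\phi)\sin^2\phi\,d\phi=2\pi\delta\Big(\frac1{1+\sqrt{1+e^{2\varrho}}}-\frac1{1+\sqrt2}\Big).$$
This function is strictly decreasing and has a simple zero at $0$. For small $\epsilon$, the return map is increasing and has a unique fixed point. That point is $O(\epsilon)$ and is globally asymptotically stable, which proves (O2). As $\epsilon\to0$, we have $T\to2\pi$ and, with a suitable time origin, $w(Tt/2\pi)\to\cos t$ uniformly.

*Step 3: The network.* Put $\Omega:=3\pi/T$, which tends to $3/2$, and set
$$Y(s):=U\Big[G+\frac1s\Big(\frac{\Omega^2-1}\epsilon I-\Omega B\Big)\Big]U^{\mathrm T}.$$
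For small $\epsilon$, this is a complete graph of positive inductors together with one resistor. Moreover,
$$A(s)=G+\epsilon^{-1}\Big(s+\frac{\Omega^2}s\Big)I-\frac\Omega sB.$$
This is (13) with $M=1$, with $s$ replaced by $s/\Omega$ and $\epsilon$ by $\epsilon/(2\Omega)$. Steps 2 and 3 in the proof of Lemma 6 apply. They give $\mu\le\sigma/a'<\bar\mu$ and the realization required by Lemma 2.

The counterpart of (14) is
$$\dot\xi_\pm=\pm\mathrm j\Omega\xi_\pm+\tfrac\epsilon2(u-A_\pm x),\qquad x=\xi_++\xi_-.$$
With $u=kx$ and $\xi_\pm=e^{\pm\mathrm j\Omega t}X_\pm$, it becomes
$$\dot X_\pm=\tfrac\epsilon2\big(k(t)I-A_\pm\big)\big(X_\pm+e^{\mp2\mathrm j\Omega t}X_\mp\big).$$
Here $2\Omega$ is the third harmonic of the oscillator, and $e^{\mathrm j\Omega T}=-1$. The monodromy matrix of (5) is thus similar to
$$-I-\tfrac{\epsilon T}2\big(k_0I+K(k_3)+o(1)\big).$$
For small $\epsilon$, it has an eigenvalue outside the unit circle, and Lemma 2 completes the proof. ∎

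## VIII. Concluding Remarks and Open Directions

For each dead-zone oscillator, the optimal threshold for the modal index is one over homogeneous shunt-free $RLC$ networks and $\mu_N$ over all shunt-free $RLC$ networks. The normality assumption of [1] can therefore be removed, at the cost of exactly the factor $1/\mu_N$.

Two questions remain. For $RL$ networks, with the circuit ranging over the class of Section III, Corollary 1 and Theorem 3 place the threshold between $\tan\frac\pi{4n}$ and $\frac\pi2\tan\frac\pi{4n}$. We have not determined its value. We also have no explicit bound on the number of resonators needed to come within a given distance of $\mu_N$.

## Appendix

### A. Proof of Lemma 2

Put $\mathbf w:=(\bar v,\bar\iota)$. Since $v=\bar v\mathbf 1+U\mathsf Cz$, the pair $(\mathbf w,z)$ obeys an autonomous, globally Lipschitz system. Preimages of null sets under surjective linear maps are null, so it suffices to prove the claim for this system.

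The currents drawn by a shunt-free network sum to zero. Hence $\mathbf w$ satisfies (2) with the additional current
$$\Delta:=g(\bar v)-\frac1N\sum_pg(v_p),\qquad|\Delta|\le\sigma\|x\|.$$

*Step 1: Localization.* Fix neighborhoods of the origin and of $\mathcal O\times\{0\}$. We show that, for small $c\le1$, every solution with $\limsup\|x\|<c$ eventually stays in one of them.

By observability, $\mathsf A-\mathsf L\mathsf C$ is Hurwitz for some $\mathsf L$. The identity $\dot z=(\mathsf A-\mathsf L\mathsf C)z+\mathsf Lx+\mathsf Bu$ and (4) give $\limsup\|z\|=O(c)$.

By (O1), $\mathbf w$ solves a stable linear system with an eventually uniformly bounded input. It therefore eventually stays in a fixed ball $\|\mathbf w\|\le R$, which we take to contain $\mathcal O$ in its interior. For small $\delta$, the annulus $\delta\le\|\mathbf w\|\le R$ contains the $\delta$-neighborhood of $\mathcal O$. By (O2) and compactness, there is $\tau$ such that solutions of (2) starting in this annulus are within $\delta/2$ of $\mathcal O$ at all times after $\tau$.

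Now take $c$ small. If $\mathbf w(t_0)$ lies in the annulus at a sufficiently late time $t_0$, Gronwall's inequality keeps $\mathbf w$ within $\delta$ of $\mathcal O$ on $[t_0+\tau,t_0+2\tau]$. By induction, it stays there forever. If there is no such time, then eventually $\|\mathbf w\|<\delta$.

*Step 2: A standard cone argument.* Let a map $\mathcal R$ fix $0$ and satisfy
$$\mathcal R(\xi)-\mathcal R(\xi')=J(\xi-\xi')+o(\|\xi-\xi'\|)\qquad\text{as }\xi,\xi'\to0, \tag{15}$$
where $J$ has spectral radius greater than one. We claim that the points whose forward orbits stay in a sufficiently small closed ball form a null set.

Split the space into invariant subspaces $V_1\oplus V_2$, where $V_1$ belongs to the eigenvalues of modulus greater than one. Choose norms so that $\|Je\|\ge\alpha_1\|e\|$ on $V_1$ and $\|Je\|\le\alpha_2\|e\|$ on $V_2$, with $\alpha_1>\alpha_2>1$.

Suppose two points in a small ball have difference $(e_1,e_2)$ with $\|e_2\|\le\|e_1\|$. By (15), the difference of their images satisfies the same inequality, and its first component is larger by a factor of at least $(\alpha_1+\alpha_2)/2$. Two distinct points of this kind cannot both remain in the ball. The closed set of points that remain thus meets each translate of $V_1$ at most once. It is null by Fubini's theorem.

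*Step 3: The two neighborhoods.* Near the origin the system is $C^1$. Its linearization is block diagonal, and the planar block has positive trace by (O1). Step 2 applies to the time-one map. Since the flow is bi-Lipschitz, the initial states whose solutions eventually stay near the origin form a null set.

Next fix a point of $\mathcal O\times\{0\}$ with $\bar v=0$. The difference of two solutions starting near it obeys a linear equation whose coefficients involve difference quotients of $g$. These quotients are bounded by $\sigma$. As both initial states approach the chosen point, they converge to $g'(w(t))$ for all but finitely many $t\in[0,T]$.

By dominated convergence and Gronwall's inequality, the time-$T$ map satisfies (15) at this point. Its derivative is block diagonal, and the $z$-block is the monodromy matrix of (5).

Near the chosen point all $v_p$ are close to zero, so the vector field is $C^1$. The local projection along the flow onto the section $\{\bar v=0\}$ is thus $C^1$, and its derivative is the identity on the $z$-space. Composing it with the time-$T$ map shows that Step 2 applies to the return map.

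A solution that eventually stays in a thin neighborhood of $\mathcal O\times\{0\}$ must therefore meet a fixed null subset of the section. The union of the orbits through that subset is null, because the flow is locally Lipschitz in time and state. Together with Step 1, this proves the lemma. ∎

### B. Proof of Lemma 5

Finite sections of a non-normal operator need not approximate its spectrum. We use the trace method for Toeplitz forms [17].

Let $\mathcal K$ be the bounded operator with the entries (10), indexed by all odd integers. Let $\mathcal P$ be the projection onto the indices in $\mathcal M$, so that $K_M=\mathcal P\mathcal K\mathcal P$ on the range of $\mathcal P$. Write $\langle\cdot\rangle$ for the mean over $[0,\pi/2]$.

*Step 1: The symbol.* The functions $e^{\mathrm jmt}$ with $m\equiv1\pmod4$ form an orthonormal basis of $\mathcal L_2[0,\pi/2]$ with normalized measure. So do those with $m\equiv3\pmod4$. Put
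$$k_{\rm e}(t):=\tfrac12\big(k(t)+k(t+\tfrac\pi2)\big),\qquad k_{\rm o}(t):=\tfrac12\big(k(t)-k(t+\tfrac\pi2)\big).$$
Since $k$ has period $\pi$, these contain its harmonics congruent to $0$ and to $2$ modulo $4$, respectively. In the two bases, $\mathcal K$ is multiplication by
$$S(t):=k_{\rm e}(t)I+K(k_{\rm o}(t)).$$
This matrix takes finitely many values. By Lemma 1, it equals $K(\sigma)$ or $K(-\sigma)$ on a subset of $[0,\pi/2]$ of positive measure. These two matrices are similar through $\operatorname{diag}(I,-I)$, so both are unstable.

The set $\mathcal M$ contains $M$ indices from each residue class. Hence, for every integer $d\ge0$,
$$\operatorname{tr}(\mathcal P\mathcal K^d\mathcal P)=M\langle\operatorname{tr}S^d\rangle. \tag{16}$$

*Step 2: Truncation.* By Parseval's identity and dominated convergence, the Hilbert–Schmidt norm satisfies
$$\|(I-\mathcal P)\mathcal K\mathcal P\|_{\rm HS}^2\le n\sum_l\min(2M,|l|)\,|\hat k_l|^2=o(M).$$
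For $d\ge2$,
$$\mathcal P\mathcal K^d\mathcal P-K_M^d=\sum_{i=0}^{d-2}\mathcal P\mathcal K^{d-1-i}(I-\mathcal P)\mathcal K\mathcal P\,K_M^i.$$
Each term has rank at most $2Mn$ and Hilbert–Schmidt norm $o(\sqrt M)$, so its trace is $o(M)$. By (16), $M^{-1}\operatorname{tr}K_M^d\to\langle\operatorname{tr}S^d\rangle$ for every $d$. Since $\|K_M\|\le\|\mathcal K\|$, we may sum the exponential series:
$$\lim_{M\to\infty}\frac1M\operatorname{tr}e^{\tau K_M}=\langle\operatorname{tr}e^{\tau S}\rangle\qquad(\tau\ge0). \tag{17}$$

*Step 3: Conclusion.* Suppose that, for infinitely many $M$, all eigenvalues of $K_M$ lie in the closed left half-plane. Then (17) has modulus at most $2n$ for every $\tau\ge0$. Its Laplace transform is therefore analytic in the open right half-plane.

The right-hand side of (17) is a finite sum $\sum_\eta c_\eta e^{\eta\tau}$, with distinct exponents and positive coefficients. By Step 1, some exponent has positive real part, so the Laplace transform has a pole there. This contradiction proves the lemma. ∎

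## References

[1] S. V. Dhople, B. B. Johnson, F. Dörfler, and A. O. Hamadeh, "Synchronization of nonlinear circuits in dynamic electrical networks with general topologies," *IEEE Trans. Circuits Syst. I*, vol. 61, pp. 2677–2690, 2014. Numbering follows arXiv:1310.4550.

[2] B. B. Johnson, S. V. Dhople, A. O. Hamadeh, and P. T. Krein, "Synchronization of nonlinear oscillators in an LTI electrical power network," *IEEE Trans. Circuits Syst. I*, vol. 61, 2014.

[3] M. Sinha, F. Dörfler, B. B. Johnson, and S. V. Dhople, "Synchronization of Liénard-type oscillators in uniform electrical networks," in *Proc. American Control Conf.*, 2016.

[4] M. Colombino, D. Groß, J.-S. Brouillon, and F. Dörfler, "Global phase and magnitude synchronization of coupled oscillators with application to the control of grid-forming power inverters," arXiv:1710.00694.

[5] M. Sinha, F. Dörfler, B. B. Johnson, and S. V. Dhople, "Synchronization of Liénard-type oscillators in heterogenous electrical networks," in *Proc. Indian Control Conf.*, 2018.

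[6] S. E. Tuna, "Synchronization of linear oscillators coupled through dynamic networks with interior nodes," arXiv:1906.08572.

[7] J. C. Doyle and G. Stein, "Multivariable feedback design: Concepts for a classical/modern synthesis," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[8] H. Yazdani and S. Lotfifard, "Generalized Nyquist criterion limitations and misconceptions for frequency domain stability analysis of inverter-based resources integrated power grids," arXiv:2608.07785.

[9] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[10] E. B. Davies and B. Simon, "Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle," *J. Approx. Theory*, vol. 141, 2006; arXiv:math/0603098.

[11] D. Wang, W. Chen, S. Z. Khong, and L. Qiu, "On the phases of a complex matrix," arXiv:1904.07211.

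[12] C. Foias, A. Tannenbaum, and G. Zames, "Weighted sensitivity minimization for delay systems," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[13] P. I. Richards, "Resistor-transmission-line circuits," *Proc. IRE*, vol. 36, 1948.

[14] R. M. Foster, "A reactance theorem," *Bell Syst. Tech. J.*, vol. 3, 1924.

[15] S. Li and J. Llibre, "Phase portraits of continuous piecewise linear Liénard differential systems with three zones," *Chaos, Solitons & Fractals*, vol. 120, 2019.

[16] B. D. O. Anderson and S. Vongpanitlerd, *Network Analysis and Synthesis*. Prentice-Hall, 1973.

[17] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.
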